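# How Many Reweightings Does Online Learning Need? The 2-Step Weighted Lasso without a Minimum Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The G-MCP-Bandit algorithm of Wang, Wei and Yao (2018) corrects the bias of the Lasso by reweighting it once. At a fixed sample size, one reweighting can fail unless the signals are very strong. We ask how many reweightings are needed when errors accumulate over all sample sizes. For stationary covariates the answer is one: with no minimum-signal or incoherence condition, the 2-step weighted Lasso has cumulative squared error $O(s\log(dT))$ in a generalized linear bandit with sparsity $s$, dimension $d$ and horizon $T$. Under a moment form of the margin condition, its regret has the same order, which is minimax optimal. The proof rests on a new inequality showing that the Lasso path can hide a true coefficient for only a bounded number of scales on average. Stationarity is essential. When the covariate distribution drifts, the worst-case error of $m$ steps carries an $(m-1)$-fold iterated logarithm, and over long horizons $\log^*s\pm O(1)$ steps are necessary and sufficient.

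## 1. Introduction

A decision-maker who personalizes treatments or advertisements pays for estimation errors at every sample size. With $d$ covariates, of which $s$ matter, the Lasso has squared error of order $s\log d/t$ after $t$ users. This is essentially optimal for each $t$, but its sum $s\log d\log T$ is not optimal, because the Lasso keeps shrinking coefficients that it identified long ago.

Wang et al. (2018) address this bias with the 2-step weighted Lasso (2sWL). It solves a Lasso problem, lowers the penalty on the large fitted coefficients according to the minimax concave penalty (MCP), and solves again. Their analysis waits until every nonzero coefficient is of order at least $s$ times the penalty level. It also takes the MCP parameter $a$ of order $s$, whereas their experiments use $a=2$.

There is a reason for such conditions. With correlated covariates, the shrinkage of many coefficients can combine to erase one large coefficient. The second step then leaves its penalty in place. The usual remedy is to reweight a logarithmic number of times. Online, however, a failure at one sample size matters only if it persists. We therefore ask: *how many weighted Lasso problems must be solved per update to attain the optimal cumulative error?*

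We first show that such failures cannot persist on average. For a noiseless Lasso whose Gram matrix has smallest eigenvalue at least $\kappa$, let $\lambda^\circ_j$ be the penalty level below which the fit always retains more than half of $\beta_j$. We prove (Theorem 3) that
$$\sum_{j:\beta_j\ne0}\frac{|\beta_j|}{\lambda^\circ_j}\le\frac{7s}{\kappa}.$$
A single term can have order $\sqrt s$, yet the average is at most a constant times its value under an orthogonal design.

We then deduce that two steps suffice in a stationary generalized linear bandit, with any constant $a\ge1$ (Theorem 1). The regret bound $O(s\log(dT))$ removes the factor $\log s$ from the bound of Liu and Song (2025) and extends it beyond linear rewards.

Finally, we show that this conclusion does not follow from eigenvalue bounds at each time. Under drifting covariates and long horizons, two steps lose a factor $\log s$, three steps lose $\log\log s$, and so on. All these factors are sharp (Theorem 2).

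## 2. Literature Review

Goldenshluger and Zeevi (2013) obtained logarithmic regret for linear bandits under a margin condition. In high dimensions, Bastani and Bayati (2020) obtained $O(s^2\log^2(dT))$. Wang et al. (2018) obtained $O(s^2(s+\log d)\log T)$ for generalized linear rewards with a minimum signal. Ariu et al. (2022) reduced the joint dependence on $d$ and $T$ by thresholding, also with a minimum signal.

The closest work is Liu and Song (2025). They identify $s\log(dT)$ as the minimax cumulative estimation error and show that the Lasso misses it. They attain it by thresholding and refitting, assuming that the inverse covariance has bounded $\ell_\infty$ operator norm. That assumption gives a coordinatewise error bound for the Lasso and so excludes the hiding studied here. For linear bandits with log-concave covariates, their three-stage algorithm has regret $O(s\log s\log(dT))$. We use their observation that the total cost of a coefficient below the noise level does not depend on its size.

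The 2sWL procedure is the local linear approximation of Zou and Li (2008), applied to the MCP of C.-H. Zhang (2010). Under eigenvalue conditions, oracle guarantees for a bounded number of steps require signals $\sqrt s$ times the noise level (Fan et al. 2014). T. Zhang (2010, 2013) and Fan et al. (2018) remove this factor by letting the number of steps grow. Our upper bound under drift refines T. Zhang's contraction argument.

Comparing the Lasso with its noiseless version is a device of Meinshausen and Yu (2009) and van de Geer (2018). Our curvature bound uses the truncation argument of Negahban et al. (2012). The weighted energy estimate behind Theorem 3 resembles the classical one for gradient flows (Brézis 1973).

## 3. Model Settings

At time $t\le T$, a covariate vector $x_t\in\mathbb R^d$ arrives, independent of the past. The decision-maker selects $\pi_t\in\{1,\dots,K\}$ and receives
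$$r_t=\mu(x_t^\top\beta_{\pi_t})+\varepsilon_t,$$
where $\mu$ is known. The expected cumulative regret is
$$R(T)=\sum_{t\le T}\mathbb E\Big[\max_k\mu(x_t^\top\beta_k)-\mu(x_t^\top\beta_{\pi_t})\Big].$$
Let $U_k$ be the set of $x$ for which arm $k$ is strictly best. We write $\|\cdot\|$ for the Euclidean or operator norm, assume $d,T\ge2$ and $1\le s\le d$, and put $\ell=\log(dT)$.

In the **stationary setting**, the $x_t$ are iid. In the **drifting setting**, their law may depend on $t$, and we take $K=1$, $U_1=\mathbb R^d$ and $\mu(y)=y$. In both settings, the following assumptions hold for a constant $B\ge1$ and all unit vectors $u$.

**A.1** (Parameter set) $\|x_t\|_\infty\le B$, $\mathbb E(u^\top x_t)^4\le B^4$, $\|\beta_k\|_0\le s$ and $\|\beta_k\|\le B$.

The nonzero coefficients may be arbitrarily small.

**A.2** (Margin condition) $\mathbb P(|x_t^\top(\beta_k-\beta_{k'})|\le\tau)\le B\tau$ for $k\ne k'$ and $\tau>0$.

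We say that **A.2⁺** holds if, in addition,
$$\mathbb E\big[(u^\top x_t)^4\,\mathbf 1\{|x_t^\top(\beta_k-\beta_{k'})|\le\tau\}\big]\le B\tau .$$
This covers separated arms and log-concave covariates with well-conditioned covariance, whose two-dimensional marginals have bounded, exponentially decaying densities. We use A.2⁺ only to convert estimation error into regret.

**A.3** (Arm optimality) $\mathbb E[x_tx_t^\top\mathbf 1\{x_t\in U_k\}]\succeq I/B$ for every $k$.

Unlike Wang et al. (2018), we bound fourth moments and the full smallest eigenvalue, and we exclude ties and arms that are never optimal.

**A.4** (Link and noise) The link is $C^2$, with $0<\mu'\le B$ and $|\mu''|\le B$. Given the past, $x_t$ and $\pi_t$, the noise $\varepsilon_t$ is centered and $B$-sub-Gaussian.

Linear and logistic rewards satisfy A.4. Constants $c,C>0$ depend only on $B$, $K$ and $\mu$, and $C_a$ may also depend on $a$. The lower bounds take $B$ larger than a universal constant.

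## 4. The Weighted Lasso Bandit Algorithm

### 4.1. Parameter Vector Estimation

With $\Phi'=\mu$, the whole-sample loss of arm $k$ is
$$\mathcal L_{k,t}(b)=\frac1t\sum_{i\le t}\mathbf 1\{\pi_i=k\}\big(\Phi(x_i^\top b)-r_ix_i^\top b\big).$$

> **$m$-Step Weighted Lasso Procedure**
> **Require:** a loss $\mathcal L$, a level $\lambda>0$ and $a\ge1$. Set $\hat\beta^{(0)}=0$.
> **For** $p=1,\dots,m$: set $\hat w_j=\big(1-|\hat\beta^{(p-1)}_j|/(a\lambda)\big)_+$, and let $\hat\beta^{(p)}$ minimize $\mathcal L(b)+\lambda\sum_j\hat w_j|b_j|$.

If there is no minimizer, the step returns zero. The case $m=1$ is the Lasso and $m=2$ is 2sWL.

### 4.2. The Algorithm and Its Regret

Set $\lambda_t=c_\lambda\sqrt{\ell/t}$ and $t_0=\lceil C_0s\ell\rceil$, where first $c_\lambda$ and then $C_0$ are fixed sufficiently large. Assume $T\ge t_0$.

> **Weighted Lasso Bandit Algorithm**
> **For** $t\le t_0$: select an arm uniformly at random.
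> **For** $t>t_0$: select $\pi_t\in\arg\max_kx_t^\top\hat\beta_k^{(m)}(t-1)$.
> **After** each round $t\ge t_0$: compute $\hat\beta_k^{(m)}(t)$ from $(\mathcal L_{k,t},\lambda_t,a)$ for every $k$.

The initial block replaces the $\epsilon$-decay sampling of Wang et al. (2018), whose $t_0\log(T/t_0)$ random decisions would exceed the target regret. Define the cumulative error
$$\mathrm{Err}_m(T)=\sum_k\sum_{t=t_0}^T\mathbb E\min\{1,\|\hat\beta^{(m)}_k(t)-\beta_k\|^2\}.$$

**Theorem 1.** *In the stationary setting, let $m=2$ and $a\ge1$. Under A.1–A.4,*
$$\mathrm{Err}_2(T)\le Cs\log(2a)\log(dT),\qquad R(T)\le Cs^2\log(2a)\log(dT).$$
*If A.2⁺ also holds, then $R(T)\le Cs\log(2a)\log(dT)$.*

The choice $a=2$ therefore gives regret $O(s\log d+s\log T)$. Liu and Song (2025) prove a lower bound of this order. The next proposition checks, by the same tools, that it holds within our class.

**Proposition 1.** *Let $K=2$, $\mu(y)=y$, $s\ge2$, $d\ge s^2$ and $T\ge s^4\log d$. Every policy has $R(T)\ge cs\log(dT)$ on some stationary instance satisfying A.1–A.4 and A.2⁺.*

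### 4.3. The Number of Steps under Drift

Let $\operatorname{Log}x=\log\max(x,e)$ and let $\operatorname{Log}^{(p)}$ be its $p$-fold iterate. For $x\ge1$, let $\log^*x$ be the least $p$ with $\operatorname{Log}^{(p)}x=1$. Put
$$\nu=\min\{s,\ 1+\log(T/t_0)\}.$$

**Theorem 2.** *There is a constant $a_0$ such that, for $a\ge a_0$ and $2\le m\le d$, every drifting instance satisfies*
$$\mathrm{Err}_m(T)\le C_a\,s\log(dT)\operatorname{Log}^{(m-1)}\nu .$$
*If $\operatorname{Log}^{(m-1)}\nu\ge C_a$, some drifting instance satisfies*
$$\mathrm{Err}_m(T)\ge c\,s\log(dT)\operatorname{Log}^{(m-1)}\nu .$$
*The constants do not depend on $m$.*

Thus the procedure needs exactly $\log^*\nu\pm O(1)$ steps to guarantee error $O(s\log(dT))$. In the hard instances, every covariance matrix is within $1/100$ of the identity in operator norm.

## 5. Key Steps of Regret Analysis

We first study the procedure without noise and then compare it with the actual estimator. The proofs are in the Electronic Companion.

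### 5.1. The Noiseless Lasso Path

**Theorem 3.** *Let $H\succeq\kappa I$ be symmetric with $\kappa>0$, and let $\beta$ have support $S$ with $|S|\le s$. Let $b(\lambda)$ minimize $\frac12(b-\beta)^\top H(b-\beta)+\lambda\|b\|_1$. For $j\in S$, put*
$$M_j=\sup\{|\beta_j|/\lambda:\ \lambda>0,\ b_j(\lambda)/\beta_j\le1/2\}.$$
*Then $\sum_{j\in S}M_j\le7s/\kappa$.*

For $H=\kappa I$ the sum equals $2|S|/\kappa$, so the order is sharp.

No such bound holds for each term separately. Take $H^{-1}=I+A$, where $A_{1j}=A_{j1}=1/(2\sqrt{s-1})$ for $2\le j\le s$ and the other entries of $A$ vanish. For $\beta=(\sqrt{s-1}/2,2,\dots,2)$, the optimality conditions give $b(1)=(0,1,\dots,1)$. The Lasso misses a coefficient of order $\sqrt s\,\lambda$.

### 5.2. Noiseless Estimator up to Time $T$

Fix an arm $k$, write $\beta=\beta_k$, and define
$$H_t=\frac1t\sum_{i\le t}\mathbb E\big[\mathbf 1\{x_i\in U_k\}\,\mu'(x_i^\top\beta)\,x_ix_i^\top\big].$$
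Lemma 1 below gives $\kappa I\preceq H_t\preceq\kappa^{-1}I$ for a constant $\kappa\in(0,1]$. Let $b^{(p)}(t)$ be the iterates of the procedure for the loss $\frac12(b-\beta)^\top H_t(b-\beta)$ at level $\lambda_t$. These iterates are deterministic. Put
$$e_p(t)=\|b^{(p)}(t)-\beta\|,\qquad X_p=\frac1{s\ell}\sum_{t=t_0}^Te_p(t)^2 .$$

**Proposition 2.** *Let $a\ge1$ and $m\ge2$.*

*(a) In the stationary setting, $X_2\le C\log(2a)$.*

*(b) In either setting, $X_m\le C_a\operatorname{Log}^{(m-1)}\nu$.*

*(c) If $\operatorname{Log}^{(m-1)}\nu\ge C_a$, some drifting instance has $X_m\ge c\operatorname{Log}^{(m-1)}\nu$.*

In (a), all first-step estimators lie on one Lasso path, so Theorem 3 applies. In (c), the correlations move so that the coefficients hidden at one step hide a logarithmically smaller group at the next.

### 5.3. Estimator from Whole Samples up to Time $T$

**Proposition 3.** *Suppose either $m=2$ and $a\ge1$, or $m\le d$ and $a\ge a_0$. In either setting there is an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-1/T$ such that the following holds for every arm and all $t_0\le t\le T$. With $\Delta(t)=\hat\beta^{(m)}(t)-b^{(m)}(t)$,*
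$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\Delta(t)\|^2\big]\le C\big(s/t+(t_0/t)^{4/3}\big).$$
*On $\mathcal E$, moreover, $\|\hat\beta^{(m)}(t)-\beta\|\le1$ and $\|\Delta(t)\|_1\le C\sqrt s\,\|\Delta(t)\|$.*

The first term has no factor $\log d$, because the noise matters only on a deterministic set of $O(s)$ coordinates. The second accounts for adaptive sampling and the nonlinear link.

### 5.4. Cumulative Error up to Time $T$

The bound in Proposition 3 sums to $O(s\ell)$. Since
$$\tfrac12e_m^2-\|\Delta\|^2\le\|\hat\beta^{(m)}-\beta\|^2\le2e_m^2+2\|\Delta\|^2,$$
each arm's contribution to $\mathrm{Err}_m(T)$ lies between
$$s\ell\,(X_m/4-C)\quad\text{and}\quad s\ell\,(2X_m+C).\tag{1}$$
Together with Proposition 2, this proves Theorem 2 and the error bound in Theorem 1. The margin condition then converts error into regret.

## 6. Conclusion

With stationary covariates, one reweighting gives the optimal cumulative error, even though it can fail at individual sample sizes. Under drift, the required number of steps grows like $\log^*\nu$. Our algorithm uses the horizon and an upper bound on $s$, and we have not optimized the dependence on $K$. We do not know whether the error bound of Theorem 1 holds under a compatibility condition alone.

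## Electronic Companion

Lemmas 1–4 are stated and proved in the Appendix at the end.

### Proof of Theorem 3

For $r\ge0$, let $v(r)$ attain
$$F(r)=\min_v\ \|r\beta-v\|_1+\tfrac12v^\top Hv .$$
Then $F(0)=0$, and $v(r)=r(\beta-b(1/r))$ for $r>0$. The vector $z(r)=Hv(r)$ is a subgradient of $\|\cdot\|_1$ at $r\beta-v(r)$. Define
$$\varphi_j(r)=|\beta_j|-\beta_jz_j(r)\ge0,\qquad\varphi=\sum_{j\in S}\varphi_j .$$

*A bound on wrong signs.* For all $\tilde r\ge0$ and $\tilde v$,
$$\|\tilde r\beta-\tilde v\|_1+\tfrac12\tilde v^\top H\tilde v\ \ge\ z(r)^\top(\tilde r\beta-\tilde v)+\tfrac12\tilde v^\top H\tilde v\ \ge\ \tilde r\,\beta^\top z(r)-\tfrac12v(r)^\top Hv(r),$$
with equality at $(r,v(r))$. Hence $F$ is convex, with subgradient $\beta^\top z(r)$ at $r$. For every $R>0$ it follows that
$$\int_0^R\varphi\,dr=R\|\beta\|_1-F(R)\le\sqrt s\,\|v(R)\|-\frac\kappa2\|v(R)\|^2\le\frac s{2\kappa}.\tag{2}$$

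*A bound on movement.* Monotonicity of the subdifferential gives
$$\kappa\|v(\tilde r)-v(r)\|^2\le\langle z(\tilde r)-z(r),v(\tilde r)-v(r)\rangle\le(\tilde r-r)\,\beta^\top(z(\tilde r)-z(r)).$$
Since $z=Hv$, the map $v$ is Lipschitz, and $\kappa\|v'\|^2\le-\varphi'$ almost everywhere. Integrating by parts and using (2),
$$\kappa\int_0^Rr\|v'\|^2dr\le-R\varphi(R)+\int_0^R\varphi\,dr\le\frac s{2\kappa}.\tag{3}$$

*Each hidden coefficient contributes to (2) or (3).* Put $D_j=\int_0^\infty\varphi_j\,dr$ and $E_j=\int_0^\infty r\,v_j'(r)^2dr$. By symmetry, assume $\beta_j>0$. Suppose $b_j(1/R)\le\beta_j/2$, that is, $v_j(R)\ge R\beta_j/2$.

If $b_j(1/r)<0$ for all $r\in[R/8,R/4]$, then $\varphi_j=2\beta_j$ on that interval, so $D_j\ge R\beta_j/4$. Otherwise some $r$ in the interval has $v_j(r)\le r\beta_j\le R\beta_j/4$. The Cauchy–Schwarz inequality then gives
$$R\beta_j/4\le\int_r^R|v_j'|\le\sqrt{E_j\log8}.$$
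Thus $M_j\le4D_j+4\sqrt{E_j\log8}$. By (2), (3) and Cauchy–Schwarz,
$$\sum_jM_j\le\frac{2s}\kappa+4\sqrt{\frac{s^2\log8}{2\kappa^2}}\le\frac{7s}\kappa.\qquad\blacksquare$$

### Proof of Proposition 2

Write $\lambda_t^2=\Lambda/t$, where $\Lambda=c_\lambda^2\ell$. Summing $t^{-1/2}$ and $t^{-1}$ gives, for each $j$ and $M\ge1$,
$$\sum_t\lambda_t|\beta_j|\mathbf 1\{|\beta_j|\le\lambda_t\}\le2\Lambda,\qquad\sum_t\lambda_t^2\mathbf 1\{\lambda_t<|\beta_j|\le M\lambda_t\}\le\Lambda(1+2\log M).\tag{4}$$

**Part (a).** Here $H_t$ does not depend on $t$. If $|\beta_j|>(M_j+2a)\lambda_t$, then $|b_j^{(1)}(t)|>|\beta_j|/2>a\lambda_t$, so coordinate $j$ has weight zero at step 2. Lemma 2(ii) and (4) give
$$\sum_te_2(t)^2\le C\Lambda\sum_{j\in S}\big(1+\log(M_j+2a)\big)\le Cs\Lambda\big(1+\log(7/\kappa+2a)\big).$$
The last step uses Theorem 3 and Jensen's inequality, after padding the list $(M_j)$ with zeros to length $s$.

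**Part (b).** Let $M\ge2a$. If $|\beta_j|>M\lambda_t$ and $j$ has positive weight at step $p+1$, then $|b^{(p)}_j(t)-\beta_j|\ge M\lambda_t/2$. There are at most $4e_p(t)^2/(M\lambda_t)^2$ such coordinates. Lemma 2(ii) and (4) give
$$X_{p+1}\le C(1+\log M+X_p/M^2).$$
Taking $M=2a+\sqrt{X_p}$ yields $X_{p+1}\le C_a\operatorname{Log}X_p$.

By Lemma 2(i), $X_1\le C(1+\log(T/t_0))$. The same lemma shows that for $M=2a+3\sqrt s/\kappa$ the count above is less than one, hence zero, so $X_2\le C_a\operatorname{Log}s$. Together these give $X_2\le C_a\operatorname{Log}\nu$.

Choose $C'\ge1$ with $C'\ge C_a(1+\log C')$. The bound $X_p\le C'\operatorname{Log}^{(p-1)}\nu$ holds for $p=2$ and passes from $p$ to $p+1$.

**Part (c).** We construct a block of $n=\lfloor\nu/4\rfloor$ coordinates and use $\lfloor s/n\rfloor$ uncorrelated copies of it. The remaining coordinates have coefficient zero and identity covariance. The noise is standard normal.

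*Coefficients and groups.* Set $\beta_j=4^{-j}\lambda_{t_0}$ for $j\le n$. The full parameter has norm at most $\sqrt s\,\lambda_{t_0}\le1$. Define
$$n_0=\lfloor n/4\rfloor,\qquad n_p=\lfloor(\log n_{p-1})/30\rfloor\quad(1\le p\le m-1).$$
Since $\operatorname{Log}^{(m-1)}\nu$ is large, induction gives $n_p\ge\operatorname{Log}^{(p)}\nu/60$. In particular, we may assume that $n_{m-1}$ is large and $4^{n_{m-1}}\ge a+2$.

For each integer $h\in(n/2,n]$, put $T_h=16^ht_0$. Then $2T_h\le2^{\nu+1}t_0\le T$, and the windows $[T_h/2,4T_h]$ are disjoint. In window $h$, use the disjoint groups
$$J_p=\{j:\ n_p\le h-j<2n_p\}\subset\{1,\dots,n\},\qquad0\le p\le m-1,$$
where $|J_p|=n_p$. Let $u_j(t)=\beta_j/\lambda_t=4^{h-j}\sqrt{t/T_h}$. Throughout the window,
$$\sum_{j\in J_p}u_j(t)\le16^{n_p}\le n_{p-1}^{1/10}\qquad(p\ge1).\tag{5}$$

*Covariances.* Let $A(t)$ be symmetric, with $A_{ij}(t)=u_j(t)/n_{p-1}$ for $i\in J_{p-1}$ and $j\in J_p$, and with no other nonzero entries apart from their transposes. By (5),
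$$\|A(t)\|\le\sum_{p\ge1}n_{p-1}^{-2/5}\le2n_{m-2}^{-2/5}.$$
Let $\chi$ be the piecewise linear function that equals $1$ on $[1,2]$ and $0$ at $1/2$ and $4$. Set $H(t)=(I+\chi(t/T_h)A(t))^{-1}$ in window $h$, and $H(t)=I$ outside the windows.

Since $A(t)=\sqrt{t/T_h}\,A(T_h)$, we have $\|H(t)-I\|+t\|H'(t)\|\le Cn_{m-2}^{-2/5}$ almost everywhere. Therefore
$$\Sigma_t=tH(t)-(t-1)H(t-1)$$
satisfies $\|\Sigma_t-I\|\le1/100$. Lemma 4 provides admissible covariates with these covariances. By telescoping, $H_t=H(t)$.

*The iterates.* Fix $t\in[T_h,2T_h]$. At a step with weights $w$, put $g=b/\lambda_t$. The optimality conditions are
$$g=u-(I+A)y,\qquad y_j\in w_j\,\partial|g_j|.$$
Let $\bar y_q$ be the average of $y$ over $J_q$, with $J_{-1}=\emptyset$ and $\bar y_{-1}=0$. For $j\in J_q$,
$$g_j+y_j=u_j(1-\bar y_{q-1})-\zeta_q,\tag{6}$$
where $\zeta_q=\sum_{i\in J_{q+1}}u_iy_i/n_q$ for $q<m-1$ and $\zeta_{m-1}=0$. By (5), $|\zeta_q|\le n_q^{-9/10}$.

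We claim that the weights at step $p\le m$ satisfy
$$w_j\ge1-n_{p-1}^{-1/2}\ \text{ on }J_{p-1},\qquad w_j=0\ \text{ on }J_{p-2}.\tag{7}$$
This holds for $p=1$. Suppose it holds for $p$. Then $\bar y_{p-2}=0$, so (6) gives $g_j\ge u_j-2\ge a$ on $J_{p-1}$. On that group $y_j=w_j$, and the next weights vanish.

If $p<m$ and $j\in J_p$, then $g_jy_j\ge0$, together with (5) and (6), gives
$$|g_j|\le|g_j+y_j|\le n_{p-1}^{1/10}n_{p-1}^{-1/2}+n_p^{-9/10}\le n_p^{-1/2}.$$
Since $a\ge1$, this proves (7) for $p+1$.

At step $m$, (6) and (7) give $u_j-g_j=w_j\ge1/2$ on $J_{m-1}$. Each block thus contributes at least $n_{m-1}\lambda_t^2/4$ to $e_m(t)^2$. Summing over $t\in[T_h,2T_h]$, at least $n/2$ windows and at least $s/(2n)$ blocks gives $X_m\ge c\,n_{m-1}$. $\blacksquare$

### Proof of Proposition 3

Take $Q$, $\mu_Q$ and $\psi$ from Lemma 1. Set $\gamma=\mu_Q/(8BK)\le1$ and $a_0=2/\gamma$. In Steps 1–3, no constant depends on $C_0$.

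Let $\mathcal F_i$ be the history through round $i$. Call round $i$ a *mistake* if $x_i\notin U_{\pi_i}$, and let $\alpha_i$ be its probability given $\mathcal F_{i-1}$.

**Step 1: The gradient at a noiseless iterate.** Fix $k$, $t\ge t_0$ and $p\le m$. Put $b=b^{(p)}(t)$ and $\delta=b-\beta$, and take $N$ from Lemma 2. That lemma gives $\|\delta\|\le\sqrt s\lambda_t/\kappa\le1$ and $\|\delta\|_1\le Cs\lambda_t$. Define
$$g_i=\mathbf 1\{\pi_i=k\}\big(\mu(x_i^\top b)-\mu(x_i^\top\beta)-\varepsilon_i\big)x_i,\qquad\xi=\frac1t\sum_{i\le t}\big(g_i-\mathbb E[g_i\mid\mathcal F_{i-1}]\big),$$
and define $\eta$ by $\nabla\mathcal L_{k,t}(b)=H_t\delta+\xi+\eta$. Then
$$\mathbb E\|\xi_N\|^2\le\frac{Cs}t,\qquad\|\eta\|\le C\|\delta\|\bigg(\Big(\frac1t\sum_{i\le t}\alpha_i\Big)^{1/2}+\|\delta\|\bigg).\tag{8}$$

The first bound follows from orthogonality of martingale differences, because $N$ is deterministic and $|N|\le Cs$.

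For the second, test $\mathbb E[g_i\mid\mathcal F_{i-1}]$ against a unit vector $u$. Replacing $\mathbf 1\{\pi_i=k\}$ by $\mathbf 1\{x_i\in U_k\}$ costs at most $B^3\|\delta\|\sqrt{\alpha_i}$, by Cauchy–Schwarz and A.1. Linearizing $\mu$ then costs at most $B\,\mathbb E[(x_i^\top\delta)^2|x_i^\top u|]\le C\|\delta\|^2$.

In particular, $\|\xi\|_\infty\le\lambda_t/4$ implies $\|\xi_N\|+\|\eta\|\le C_1\sqrt s\lambda_t$ for a constant $C_1$. Set
$$C_2=(1+1/\gamma)C_1,\qquad\rho=(\sqrt{17}/\kappa^2+4C_2)\sqrt s .$$

**Step 2: The event.** Let $I_i=\mathbf 1\{x_i\in U_k,\pi_i=k\}$ for $i\le t_0$, and $I_i=\mathbf 1\{x_i\in U_k\}$ for $i>t_0$. The pairs $(x_i,I_i)$ are independent. Let $\mathcal E$ be the event that, for all $k$, $t$ and $p$:

- (E1) $\|\xi\|_\infty\le\lambda_t/4$.
- (E2) $t^{-1}\sum_{i\le t}I_i\psi_{b,u}(x_i)\ge1/(4BK)$ for all unit $u$ with $\|u\|_1\le\rho$.
- (E3) $\sum_{t_0<i\le t}(\mathbf 1\{i\text{ is a mistake}\}-\alpha_i)\le t/(16BKQ^2)$.

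For (E1), the part of $\xi_j$ containing the noise exceeds $\lambda_t/8$ in absolute value with probability at most $2\exp(-c_\lambda^2\ell/(128B^4))$. The other part averages martingale differences bounded by $Cs\lambda_t$, with conditional variances at most $Cs\lambda_t^2$. By Freedman's inequality, it exceeds $\lambda_t/8$ in absolute value with probability at most $2e^{-ct/s}$.

For (E2), each summand has mean at least $1/(2BK)$ by Lemma 1. It lies in $[0,Q^2]$ and is a $2Q$-Lipschitz function of $x_i^\top u$ that vanishes at zero. Symmetrization and contraction bound the expected largest downward deviation by
$$4QB\rho\sqrt{2\log(2d)/t}\le1/(8BK).$$
By the bounded differences inequality, (E2) fails with probability at most $e^{-ct}$. Azuma's inequality gives the same bound for (E3).

Since $m\le d$ and $t\ge C_0s\ell$, a union bound gives $\mathbb P(\mathcal E^c)\le1/T$.

**Step 3: Induction on time.** We show that on $\mathcal E$, for all arms,
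$$\|\hat\beta^{(m)}(t)-\beta\|\le(1/\kappa+C_2/\gamma)\sqrt s\,\lambda_t\le1.\tag{9}$$
Assume this at times $t_0,\dots,t-1$. A mistake at $i\in(t_0,t]$ implies $|x_i^\top(\beta_k-\beta_{k'})|\le|x_i^\top v|$ for some $k\ne k'$, where $v$ is the difference of the two arms' estimation errors. By A.2 and Chebyshev's inequality, this has conditional probability at most $B\tau+B^2\|v\|^2/\tau^2$ for every $\tau>0$. Optimizing $\tau$ and taking $C_0$ large,
$$\alpha_i\le C(s\ell/i)^{1/3}\le1/(16BKQ^2).\tag{10}$$

By (E3), there are at most $t/(8BKQ^2)$ mistakes in $(t_0,t]$. Removing them from (E2) leaves
$$t^{-1}\sum_{i\le t}\mathbf 1\{\pi_i=k\}\psi_{b,u}(x_i)\ge1/(8BK).$$
Lemma 1 now yields
$$\langle\nabla\mathcal L_{k,t}(b+\Delta)-\nabla\mathcal L_{k,t}(b),\Delta\rangle\ge\gamma\|\Delta\|^2\quad\text{if }\|\Delta\|\le1,\ \|\Delta\|_1\le\rho\|\Delta\|.$$

Put $\Delta_p=\hat\beta^{(p)}(t)-b^{(p)}(t)$, with $\Delta_0=0$. The empirical and noiseless weights at step $p$ satisfy $\lambda_t\|\hat w-w\|\le\|\Delta_{p-1}\|/a$. Apply Lemma 3 successively for $p=1,\dots,m$, with $\xi$, $\eta$ and $N$ taken at step $p$. This gives
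$$\gamma\|\Delta_p\|\le G_p:=\|\xi_N\|+\|\eta\|+\|\Delta_{p-1}\|/a,\qquad\|\Delta_p\|_1\le\rho\|\Delta_p\|.\tag{11}$$
To check its hypotheses, note that $G_p\le C_1\sqrt s\lambda_t+G_{p-1}/(a\gamma)$, with $G_0=0$. If $m=2$ or $a\gamma\ge2$, this keeps $G_p\le C_2\sqrt s\lambda_t$. Hence $G_p<\gamma$ and $\sqrt{|N|}+4G_p/\lambda_t\le\rho$. Now (11) and Lemma 2(i) prove (9).

**Step 4: Second moments.** On $\mathcal E$, (10) gives $t^{-1}\sum_{i\le t}\alpha_i\le C(t_0/t)^{1/3}$. By (8), $\|\eta\|^2\le C(t_0/t)^{4/3}$. Unroll (11) and apply Minkowski's inequality and (8). The sum $\sum_{p<m}(a\gamma)^{-p}$ is at most $1+1/\gamma$, so the stated bound follows. $\blacksquare$

### Proof of Theorem 1

The error bound follows from (1) and Proposition 2(a). The conditional regret of any round is at most $C$, so the first $t_0$ rounds and the event $\mathcal E^c$ contribute $O(s\ell)$.

For a later round and a pair $k\ne k'$, put $Z=x^\top(\beta_k-\beta_{k'})$ and let $v$ be the difference of the two estimation errors. Given the past, the regret is at most $B$ times the sum over pairs of
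$$\mathbb E\big[|Z|\,\mathbf 1\{|Z|\le|x^\top v|\}\big].\tag{12}$$

Under A.2, (12) is at most $B^3\|v\|_1^2$. On $\mathcal E$, Lemma 2(iii) and Proposition 3 give $\|\hat\beta^{(2)}-\beta\|_1^2\le Cs(e_2^2+\|\Delta\|^2)$. Summing over time proves the first regret bound.

Under A.2⁺, put $h=\|v\|$. Split (12) according to whether $|x^\top v|\le h$ or $2^ih<|x^\top v|\le2^{i+1}h$ for some $i\ge0$. This bounds (12) by
$$Bh^2+\sum_{i\ge0}2^{i+1}h\cdot\frac{B\,2^{i+1}h}{2^{4i}}\le7Bh^2 .$$
Hence $R(T)\le Ct_0+C\,\mathrm{Err}_2(T)$. $\blacksquare$

### Proof of Proposition 1

Let $x=(z,\tilde x)$ be uniform on $[-1,1]^d$, with standard normal noise. Take $\beta_2=0$ and $\beta_1=(1,\theta)$, where $\|\theta\|_0\le s-1$ and $\|\theta\|_1\le1$. Assumptions A.1 and A.4 are immediate. Conditioning on $\tilde x$ gives A.2⁺, and symmetry gives A.3.

Fix the past and the policy's randomization. Let $1+f(\tilde x)$ be the length of the set of $z$ for which arm 1 is selected. The optimal set is $\{z>-\tilde x^\top\theta\}$, so the policy errs on a set of length at least $|f-\tilde x^\top\theta|$, on one side of the threshold. Its regret is therefore at least
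$$\tfrac14\mathbb E(f-\tilde x^\top\theta)^2\ge\tfrac1{12}\|\hat\theta-\theta\|^2,\qquad\hat\theta=3\,\mathbb E[f(\tilde x)\tilde x],$$
by Bessel's inequality. At time $t$, this estimator can be simulated from $t-1$ iid regression observations.

Under a product cosine-squared prior on $[-1/s,1/s]^{s-1}$, the van Trees inequality gives Bayes risk at least $cs/(t+s^2)$. This sums to at least $cs\log T$, which suffices when $d$ is bounded.

For larger $d$, take a Varshamov–Gilbert packing of $(s-1)$-sparse vectors with nonzero entries $c\sqrt{\log d/T}$. Its log-cardinality is of order $s\log d$, and its squared distances are of order $s\log d/T$. Under the uniform prior, Fano's inequality gives Bayes risk at least $cs\log d/T$ at every $t\le T$. The larger of the two sums proves the claim. $\blacksquare$

### Appendix: Supplemental Lemmas and Proofs

**Lemma 1.** *For a sufficiently large constant $Q$, put*
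$$\psi_{b,u}(x)=\mathbf 1\{|x^\top b|\le Q\}\min\{(x^\top u)^2,Q^2\},\qquad\mu_Q=\min_{|y|\le2Q}\mu'(y)>0.$$
*If $\|b\|\le B+1$, $\|u\|=1$ and $0\le h\le1$, then*
$$\mathbb E[\mathbf 1\{x_t\in U_k\}\psi_{b,u}(x_t)]\ge\frac1{2B},\qquad\big(\mu(x^\top b+hx^\top u)-\mu(x^\top b)\big)hx^\top u\ge\mu_Qh^2\psi_{b,u}(x).$$
*Also, $\frac{\mu_Q}{2B}I\preceq H_t\preceq B^3I$.*

*Proof.* We have
$$(x^\top u)^2-\psi_{b,u}(x)\le(x^\top u)^2\big((x^\top b)^2+(x^\top u)^2\big)/Q^2.$$
By A.1, the right side has mean at most $1/(2B)$ for large $Q$. The first claim follows from A.3.

If $|y|\le Q$, then $(\mu(y+z)-\mu(y))z\ge\mu_Q\min(z^2,Q^2)$, which gives the second claim. The bounds on $H_t$ follow from the first claim with $b=\beta$, and from A.1 and A.4. $\blacksquare$

**Lemma 2.** *Let $b=b^{(p)}(t)$ be computed with weights $w$, where $p\ge1$. Write $\lambda=\lambda_t$, $S=\operatorname{supp}\beta$ and $y=H_t(\beta-b)/\lambda$. Then:*

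*(i) $e_p(t)\le\sqrt s\,\lambda/\kappa$.*

*(ii) $\displaystyle e_p(t)^2\le\frac{2\lambda}\kappa\sum_{j:|\beta_j|\le\lambda}|\beta_j|+\frac{\lambda^2}{\kappa^2}\,\#\{j:|\beta_j|>\lambda,\ w_j>0\}$.*

*(iii) The set $N=S\cup\{j:w_j-|y_j|<1/2\}$ contains $\operatorname{supp}b$, and $|N|\le17s/\kappa^4$.*

*Proof.* Optimality gives $y_j\in w_j\partial|b_j|$. With $\delta=b-\beta$,
$$\kappa\|\delta\|^2\le-\lambda y^\top\delta\le\lambda\sum_jw_j(|\beta_j|-|b_j|)\le\lambda\sum_{j\in S}w_j\min(|\beta_j|,|\delta_j|).$$
This proves (i). If $n$ is the count in (ii), the terms with $|\beta_j|>\lambda$ contribute at most
$$\lambda\sqrt n\,\|\delta\|\le\kappa\|\delta\|^2/2+\lambda^2n/(2\kappa),$$
which proves (ii).

For (iii), $b_j\ne0$ implies $|y_j|=w_j$. By (i), $\|y\|\le\sqrt s/\kappa^2$. Also $\|(1-w)_{S^c}\|\le\|b^{(p-1)}_{S^c}\|/\lambda\le\sqrt s/\kappa$. Every $j\in N\setminus S$ has $(1-w_j)+|y_j|>1/2$, so there are at most $16s/\kappa^4$ such indices. $\blacksquare$

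**Lemma 3.** *Let $\mathcal L$ be convex and differentiable, and let $w,\hat w\in[0,1]^d$. Suppose that $y_j\in w_j\partial|b_j|$ for all $j$, that $w_j-|y_j|\ge1/2$ outside $N$, and that*
$$\nabla\mathcal L(b)+\lambda y=\xi+\eta,\qquad\|\xi\|_\infty\le\lambda/4,\qquad\|\xi_N\|+\|\eta\|+\lambda\|\hat w-w\|\le G<\gamma .$$
*Let $\rho\ge\sqrt{|N|}+4G/\lambda$. Suppose that $\langle\nabla\mathcal L(b+\Delta)-\nabla\mathcal L(b),\Delta\rangle\ge\gamma\|\Delta\|^2$ whenever $\|\Delta\|\le1$ and $\|\Delta\|_1\le\rho\|\Delta\|$.*

*Then the weighted Lasso problem with weights $\hat w$ has a minimizer. Every minimizer $b+\Delta$ satisfies $\|\Delta\|\le G/\gamma$ and $\|\Delta\|_1\le\rho\|\Delta\|$.*

*Proof.* A subgradient of the objective at $b+\Delta$ has the form $\nabla\mathcal L(b+\Delta)+\lambda\hat w\circ z$, where $z\in\partial\|b+\Delta\|_1$ and $\circ$ is the entrywise product. By monotonicity, $(w_jz_j-y_j)\Delta_j\ge0$. Outside $N$ we have $b_j=0$, so this quantity is at least $|\Delta_j|/2$. The inner product of the subgradient with $\Delta$ is therefore at least
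$$\langle\nabla\mathcal L(b+\Delta)-\nabla\mathcal L(b),\Delta\rangle+\frac\lambda4\|\Delta_{N^c}\|_1-G\|\Delta\|.$$
This is positive if $\|\Delta\|_1>\rho\|\Delta\|$. Otherwise it is positive if $G/\gamma<\|\Delta\|\le1$. By convexity, the objective strictly increases along every ray from $b$ beyond radius $G/\gamma$. Hence a minimizer exists within that radius. Zero is a subgradient at any minimizer, which gives both bounds. $\blacksquare$

**Lemma 4.** *If $\Sigma$ is symmetric and $\|\Sigma-I\|\le1/100$, there is a centered random vector with covariance $\Sigma$ that satisfies the covariate bounds in A.1 with a universal constant.*

*Proof.* Put $D=\operatorname{diag}(\Sigma)^{1/2}$ and $P=D^{-1}\Sigma D^{-1}-I$. Then $P$ has zero diagonal and $\|P\|\le1/10$. Let $\Gamma=I+\sin(\pi P/2)$, with the sine taken entrywise. The operator norm is submultiplicative for entrywise products, so $\|\Gamma-I\|\le\sinh(\pi/20)<1/2$.

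Take $W\sim N(0,\Gamma)$ and $x=D\operatorname{sign}(W)$. Then $\|x\|_\infty\le2$. The identity $\mathbb E[\operatorname{sign}W_i\operatorname{sign}W_j]=\frac2\pi\arcsin\Gamma_{ij}$ shows that $x$ has covariance $\Sigma$.

For the fourth moment we follow Barber and Kolar (2018). Write $W=W'+W''$, with independent centered Gaussian summands and $W''\sim N(0,I/2)$. Given $W'$, the coordinates of $x$ are independent and bounded. For unit $u$, the conditional mean of $u^\top x$ is a Lipschitz function of $W'$ with a universal constant. Hoeffding's lemma and Gaussian concentration show that $u^\top x$ is sub-Gaussian with a universal constant. $\blacksquare$
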